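\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{cite,amsmath,amsthm,amssymb,enumitem,url}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\LARGE Exact Koopman Models Beyond Limit Cycles:\\ Two Linear Modes Suffice for Lipschitz Vector Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multistable and chaotic systems generally cannot be embedded in a finite-dimensional linear system. This paper shows that one additional linear mode removes the obstruction. Every globally Lipschitz vector field on $\R^n$ is bi-Lipschitz conjugate, without change of time, to the restriction of a two-mode switched linear system on $\R^{4n+3}$ to an invariant graph. The two matrices are explicit and, up to a common scalar factor, depend only on $n$. The nonlinearity is carried by the switching set. Solutions starting on the graph are unique and switch a bounded number of times per unit time. On compact forward-invariant sets, the result extends to hybrid systems with transversal guards and arbitrary $\omega$-limit sets. One linear reset then accounts for any Lipschitz reset map, and none is needed when the system has a smooth hybrifold. We also prove that a two-mode model cannot in general have a positive dwell time.
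\end{abstract}

\section{Introduction}

The Koopman operator describes a nonlinear system by its linear action on observables \cite{mauroy2020}. A central aim of the theory is to find finitely many observables that determine the state and obey a closed linear equation. They form a \emph{linear embedding}, that is, a continuous injective map $E$ with $E\circ\varphi_t={\rm e}^{At}E$, where $\varphi_t$ is the flow. Such maps exist on the basins of stable hyperbolic equilibria and limit cycles \cite{lan2013,kvalheim2021}. Katayama and Susuki \cite{katayama2024} obtained them for hybrid limit-cycling systems under spectral conditions, by working on the glued state space, or \emph{hybrifold}, of \cite{simic2005,burden2015}. They left other types of $\omega$-limit sets for future work.

With a single matrix, that program cannot go far. Liu, Ozay, and Sontag \cite[Cor.~3]{liu2023} exclude linear embeddings on path-connected domains with precompact trajectories and more than one, but countably many, $\omega$-limit sets. Kvalheim and Arathoon \cite[Thm.~2]{kvalheim2023} show that a linearly embeddable flow on a compact space is a one-parameter subgroup of a torus action, which excludes chaos.

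A common response is to use several linear models, or a forced one. Examples include piecewise-linear approximation \cite{sontag1981}, recurrent switching linear models \cite{linderman2017}, piecewise Carleman truncations \cite{novikau2025}, and intermittently forced Koopman models \cite{brunton2017}. These are approximations. So are the switched trajectories supplied by the relaxation theorem \cite{aubin1984}. The embeddings of hybrid systems in \cite{teng2026} produce a continuous latent vector field, which need not be linear. To our knowledge, it has not been shown that any finite number of linear modes gives an exact, continuous, and faithful model of a general flow.

This paper shows that two modes are enough. The idea is to reverse the direction taken in \cite{katayama2024}. There, guards are removed to make the dynamics smooth. Here, guards are inserted to make the dynamics linear. The contributions are as follows.
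\begin{itemize}
\item Theorem~\ref{thm:main} embeds every globally Lipschitz vector field on $\R^n$ in a two-mode linear system of dimension $4n+3$. Nothing is assumed about equilibria, recurrence, or spectra. One explicit pair of matrices serves all vector fields with a given Lipschitz bound.
\item Theorem~\ref{thm:hybrid} treats hybrid systems with transversal guards on compact forward-invariant sets. The $\omega$-limit sets are arbitrary. Resets may be non-injective or change the dimension, at the cost of one linear reset in the model.
\item Theorem~\ref{thm:dwell} shows that our bound on the switching rate cannot be improved to a positive dwell time, for any pair of matrices of any size.
\end{itemize}
The switching set depends on the system and is in general not polyhedral. We do not claim that the embedded state space attracts nearby solutions of the model.

Several ingredients are adapted from earlier work. The four-pulse maneuver below is a commutator motion of the kind used in nonholonomic steering \cite{murray1993}. Scaling flow boxes by the speed of the flow goes back to Liao (see \cite{gan2018}). Forcing a derivative into a finite set by small local corrections is in the spirit of convex integration \cite{gromov1986}, and deriving uniqueness from transversal crossing is a standard principle \cite{bressan1988,burden2016}.

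Section~\ref{sec:setting} fixes the class of systems and the linear model. Section~\ref{sec:construction} states the embedding theorems, and Section~\ref{sec:spectral} gives their operator form and their limitations. Sections~\ref{sec:example} and~\ref{sec:conclusion} contain an example and closing remarks. The lemmas and theorems are proved in the Appendix.

\section{Hybrid Systems and Two-Mode Linear Models}
\label{sec:setting}

We consider hybrid systems $H=(M,F,G,R)$ with the following data:
\begin{itemize}
\item $M$ is a finite disjoint union of smooth manifolds with boundary, each of dimension at most $n$;
\item $F$ is a $C^2$ vector field on $M$;
\item the guard $G$ and the entry set $G'$ are disjoint, relatively open subsets of $\partial M$;
\item the reset $R:G\to G'$ is locally Lipschitz.
\end{itemize}
An execution follows $F$ until it reaches $G$, jumps by $R$, and continues. Distances on compact subsets of a manifold are measured through any embedding in a Euclidean space.

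\begin{assumption}\label{ass:trans}
$F$ points strictly outward on $G$ and strictly inward on $G'$.
\end{assumption}
\begin{assumption}\label{ass:K}
A set $K\subset M$ is given such that $K$, $K\cap G$, and $K\cap G'$ are compact and $R(K\cap G)\subset K$. Executions from $K$ exist for all $t\ge0$ and stay in $K$.
\end{assumption}

We say that $H$ \emph{has a smooth hybrifold} if identifying each $x\in G$ with $R(x)$ gives an $n$-dimensional $C^2$ manifold, possibly with boundary, and the quotient map $\pi$ sends executions to integral curves of a $C^1$ vector field. By \cite[Lemma~1]{katayama2024}, which builds on \cite[Thm.~3]{burden2015}, this holds for $C^2$ systems satisfying Assumptions~1--4 of that paper. Those assumptions require in particular that resets be diffeomorphisms onto their images.

Next we define the model. Its state is
\[
z=(y,a,p,w)\in\R^n\times\R\times\R^n\times\mathbb{C}^{n+1}\cong\R^{4n+3}.
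\]
Write $v=(v_0,\dots,v_n)=(a,p)$, $\mathbf 1=(1,\dots,1)^{\top}$, and $\Omega={\rm diag}(1,3,\dots,2n+1)$. For $0\le j,l\le n$, put
\[
\vartheta_j=\frac{(2j+1)\pi}{4n+4},\qquad S_{lj}=\sin\big((2l+1)\vartheta_j\big).
\]
The matrix $S$ is invertible, because $\sin((2l+1)\vartheta)/\sin\vartheta$ is a polynomial of degree $l$ in $\cos^2\vartheta$ and the numbers $\cos^2\vartheta_j$ are distinct. Define real matrices $A_0,A_1$ by the linear equations
\begin{equation}\label{eq:modes}
\begin{aligned}
A_0:&\quad \dot y=p, &&\dot v=0, &&\dot w={\rm i}\Omega w,\\
A_1:&\quad \dot y=p, &&\dot v=S^{-1}\,{\rm Im}\,w, &&\dot w=a\mathbf 1.
\end{aligned}
\end{equation}
Given $\kappa>0$ and an open set $D\subset\R^n$, the \emph{two-mode model} is
\begin{equation}\label{eq:model}
\dot z=\begin{cases}\kappa A_1z,& y\in D,\\ \kappa A_0z,& y\notin D.\end{cases}
\end{equation}

\begin{definition}\label{def:solution}
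A \emph{generalized solution} of \eqref{eq:model} is an absolutely continuous curve with $\dot z=\kappa((1-u)A_0+uA_1)z$ almost everywhere. Here $u(t)\in[0,1]$ is measurable, $u=1$ when $y\in D$, and $u=0$ when $y\notin\overline D$. A \emph{switching} is a boundary point of the set $\{t: y(t)\in D\}$.
\end{definition}
Carath\'eodory, Filippov, and Krasovskii solutions \cite{filippov1988} are all generalized solutions. Uniqueness in this class therefore does not depend on a convention about $\partial D$.

\begin{definition}\label{def:embedding}
A bi-Lipschitz map $E$ is a \emph{two-mode linear embedding} of a semiflow $\varphi_t$ if the following holds for some model \eqref{eq:model}. Each curve $t\mapsto E(\varphi_t(x))$ satisfies \eqref{eq:model} between switchings, the number of switchings per unit time is uniformly bounded, and this curve is the only generalized solution starting at $E(x)$.

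An embedding \emph{with linear reset} $A_R$ of a hybrid system on $K$ has these properties between jumps, and satisfies $E\circ R=A_RE$ on $K\cap G$. The model then jumps by $z\mapsto A_Rz$ on the guard $E(K\cap G)$.
\end{definition}

\section{Construction of the Embedding}
\label{sec:construction}

The construction rests on two lemmas. The first describes what can be done with four visits to mode~1, which we call \emph{pulses}. Let $e_j$ be the unit vector of the $j$th coordinate.

\begin{lemma}\label{lem:program}
Let $\kappa=1$. There is $\mu_0>0$ such that, for each $j\in\{0,\dots,n\}$, each sign $\pm$, and each $\mu\in[0,\mu_0]$, there are times
\[
-9<\tau_1\le\tau_2<\tau_3\le\tau_4<\tau_5\le\tau_6<\tau_7\le\tau_8<9
\]
with the following properties. They are smooth in $\mu$, and $\tau_{2k-1}=\tau_{2k}$ at $\mu=0$. Let $\zeta(\mu,t)=(y,a,p,w)$ equal $(0,1,0,0)$ for $t\le-9$, follow $A_1$ on the intervals $(\tau_{2k-1},\tau_{2k})$, and follow $A_0$ otherwise. Then $w=0$ for $t\ge9$, and:
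\begin{enumerate}[label=(\alph*)]
\item if $j=0$, then $y\equiv p\equiv0$, $1/2\le a\le2$, and $a={\rm e}^{\pm\mu^2}$ for $t\ge9$;
\item if $j\ge1$, then $a\equiv1$, and $y=\pm\mu^2t\,e_j$ for $t\ge9$.
\end{enumerate}
Moreover, $\zeta$ is Lipschitz in $(\mu,t)$ for bounded $t$, and $\zeta(0,t)\equiv(0,1,0,0)$.
\end{lemma}
We call this switching pattern the \emph{program} $(j,\pm)$ of \emph{strength} $\mu$. It either rescales the amplitude $a$ or has the effect of an impulse applied to $p_j$ at time zero.

The second lemma finds room for such programs in the state space. Put
\[
\ell=20(4n+2),\qquad \nu=70^n,\qquad T=\nu(2\ell+2).
\]
Let $F:\R^n\to\R^n$ be $\eps$-Lipschitz with flow $\varphi_t$, and put $r=|F|$ and $Z=\{r=0\}$. For a point $x_i\notin Z$, let $r_i=r(x_i)$ and
\[
\Phi_i(s,t)=\varphi_t(x_i+r_is),\qquad s\in F(x_i)^\perp\cong\R^{n-1}.
\]
Write $Q(\rho)=\{|s|<\rho T,\ |t|<\rho T\}$ and $Q_i=\Phi_i(Q(4))$. Indices $i,k$ are \emph{neighbors} if $Q_i\cap Q_k\ne\emptyset$. Open balls are denoted by $B(x,\rho)$.

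\begin{lemma}\label{lem:boxes}
If $\eps$ is small enough in terms of $n$, there are countably many points $x_i\notin Z$ and numbers $d_i\in[0,T]$ such that:
\begin{enumerate}[label=(\alph*)]
\item $r_i^{-1}\Phi_i$ maps $Q(30)$ onto an open set with bi-Lipschitz constant at most $2$, and $r/r_i=1+O(\eps)$ on $\Phi_i(Q(30))$. Also $B(x_i,\frac32Tr_i)\subset\Phi_i(Q(2))$ and $Q_i\subset B(x_i,6Tr_i)$.
\item The balls $B(x_i,Tr_i)$ cover $\R^n\setminus Z$. Each $i$ has at most $\nu$ neighbors, itself included, and $Q_i\subset\Phi_k(Q(30))$ for each neighbor $k$.
\item The slabs $\Sigma_i=\Phi_i(\{|s|<4T,\ d_i\le t\le d_i+\ell\})$ are pairwise disjoint.
\end{enumerate}
\end{lemma}

The main result is the following.

\begin{theorem}\label{thm:main}
For $n\ge1$ and $\eta\in(0,1)$ there is a constant $c=c(n,\eta)$ with the following property. Let $F:\R^n\to\R^n$ be globally $L$-Lipschitz with flow $\varphi_t$, and let $\kappa>0$ satisfy $\kappa\ge cL$. Then there are an open set $D\subset\R^n$ and a $c$-Lipschitz map $E=(Y,a,p,w):\R^n\to\R^{4n+3}$ such that:
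\begin{enumerate}[label=(\alph*)]
\item $\Lip(Y-{\rm id})\le\eta$ and $|Y(x)-x|\le\eta|F(x)|/\kappa$. Hence $E$ is bi-Lipschitz, and its image is a Lipschitz graph over the $y$-space.
\item For every $x$, the curve $t\mapsto E(\varphi_t(x))$ has at most $c$ switchings in any time interval of length $1/\kappa$, and it satisfies \eqref{eq:model} between them.
\item This curve is the only generalized solution of \eqref{eq:model} starting at $E(x)$.
\item If $F$ is constant on $B(x,c|F(x)|/\kappa)$, then $E(x)=(x,|F(x)|/\kappa,F(x)/\kappa,0)$.
\end{enumerate}
\end{theorem}

We outline the proof for $\kappa=1$. Along a trajectory, the pair $(x,F(x))$ already satisfies $\dot y=p$, but it is subject to the acceleration $\frac{\rm d}{{\rm d}t}F$. A partition of unity divides this acceleration among the boxes $Q_i$. In each box, the local share is replaced by programs that run inside the slab $\Sigma_i$ and have exactly the same net effect on position and velocity. Each correction then vanishes outside its box. Their sum is therefore a function of the state, however often trajectories return, and no error accumulates. Because the slabs are disjoint, one binary signal can run all the programs. Further programs keep $a$ comparable to $|F|$, which makes $E$ Lipschitz at the equilibria.

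\begin{theorem}\label{thm:hybrid}
\begin{enumerate}[label=(\alph*)]
\item Under Assumptions~\ref{ass:trans} and~\ref{ass:K}, there is a two-mode linear embedding $K\to\R^{16n+15}$ with a linear reset $A_R$ that depends only on $n$.
\item If in addition $H$ has a smooth hybrifold, there is a two-mode linear embedding $\pi(K)\to\R^{8n+7}$ without any reset.
\item Let $K$ be a compact forward-invariant set of a local flow on an open subset of $\R^n$. Suppose that near each point of $K$ the flow is bi-Lipschitz conjugate to a translation flow. Then $K$ has a two-mode linear embedding, without any reset, in some finite dimension.
\end{enumerate}
\end{theorem}

Part (b) includes every smooth flow on a closed manifold. Part (c) applies to event-selected vector fields, whose trajectories may cross several guards simultaneously, because these have piecewise-differentiable flow boxes \cite[Sec.~4.3]{burden2016}.

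\section{Spectral Properties and Limitations}
\label{sec:spectral}

Let $U_tf=f\circ\varphi_t$ be the Koopman operators, and let $\mathcal L$ denote differentiation along trajectories. A linear embedding amounts to a finite-dimensional space $\mathcal V$ of observables that separates points and satisfies $\mathcal{LV}\subset\mathcal V$. Theorem~\ref{thm:main} achieves closure after adjoining one indicator function. Indeed, let $\mathcal V$ be spanned by the real components of $E$, and let $W=Y^{-1}(D)$.

\begin{corollary}\label{cor:koopman}
For every globally Lipschitz vector field on $\R^n$ there are an open set $W$ and a space $\mathcal V$ of Lipschitz observables, separating points and of dimension at most $4n+3$, such that
\[
\mathcal{LV}\subset\mathcal V+1_W\mathcal V
\]
along every trajectory, except at a discrete set of times. For $t\ge0$,
\[
U_tE(x)={\rm e}^{\kappa t_kA_{u_k}}\cdots{\rm e}^{\kappa t_1A_{u_1}}E(x),\quad k\le c(\kappa t+1)+1,
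\]
where $t_1,\dots,t_k$ are the successive times that the trajectory spends in $W$ $(u_i=1)$ or outside it $(u_i=0)$.
\end{corollary}

The eigenvalues of $\kappa A_0$ are $0$ and $\pm{\rm i}\kappa(2l+1)$ for $0\le l\le n$, and $A_1$ is nilpotent. The same matrices thus describe stable, unstable, and chaotic systems. Even when a switched Koopman model is exact, the eigenvalues of its modes need not reveal the stability type of the system.

The results of \cite{liu2023,kvalheim2023} show that the number of modes cannot be lowered to one. In our construction, pulses become arbitrarily short near the edges of the slabs. The next theorem shows that short visits to a mode cannot be avoided in general.

\begin{theorem}\label{thm:dwell}
Let $\varphi_t$ be a continuous flow, all of whose orbits are dense, on a closed connected manifold $M$ with positive dimension and first Betti number zero. Let $B_0,B_1\in\R^{m\times m}$ and $\delta>0$. There is no continuous injective $E:M\to\R^m$ such that each curve $t\mapsto E(\varphi_t(x))$, $t\in\R$, solves $\dot z=B_{u(t)}z$ for a binary signal $u$ whose switchings are at least $\delta$ apart.
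\end{theorem}

An example is the horocycle flow on the quotient of ${\rm PSL}_2(\R)$ by the $(2,3,7)$ triangle group. Its orbits are dense \cite{hedlund1936}, and the quotient is a homology sphere \cite{milnor1975}. Theorem~\ref{thm:hybrid}(b) applies to this flow.

\begin{remark}
Theorem~\ref{thm:main} fails for $\eta=0$. If the state were a linear function of $z$, each trajectory would agree with an entire function between switchings. This is false for the solution $\tanh t$ of $\dot x=1-x^2$ on $[-1,1]$.
\end{remark}

\begin{remark}
The reset in Theorem~\ref{thm:hybrid}(a) cannot always be dropped. Suppose that three executions in $K$ reach distinct points of $G$ with the same image under $R$. Without a reset, their images under $E$ meet at the moment of impact. Two of them use the same mode just before that moment, so they already coincide, and $E$ is not injective away from the guard.
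\end{remark}

\section{An Example}
\label{sec:example}

We keep the vector field of the example in \cite{katayama2024} and change its reset:
\begin{itemize}
\item $M=[1,2]\times\R$, $G=\{x_1=1\}$, $G'=\{x_1=2\}$;
\item $\dot x_1=-x_1$, $\dot x_2=-2x_2$;
\item $R(1,x_2)=(2,\,16x_2(1-4x_2))$.
\end{itemize}
The observables $\theta=\ln(2/x_1)$ and $\xi=4x_2/x_1^2$ satisfy $\dot\theta=1$ and $\dot\xi=0$. The return map is the chaotic, non-injective map $\xi\mapsto4\xi(1-\xi)$, and $K=\{0\le\xi\le1\}$ satisfies Assumption~\ref{ass:K}. Theorem~\ref{thm:hybrid}(a) therefore applies.

In this case a smaller model, with matrices other than \eqref{eq:modes}, can be written by hand. Put
\[
\rho=\min\big\{\max\{4\theta-1,0\},\ 4\xi(1-\xi)\big\}
\]
and $z=(1,\theta,\xi,\rho)$. Then $\dot z=(0,z_1,0,4uz_1)$, where $u=1$ if $0<4\theta-1<4\xi(1-\xi)$ and $u=0$ otherwise. The reset is the linear map $z\mapsto(z_1,0,z_4,0)$. The nonlinearity appears only as the width of one pulse.

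This shortcut uses a global cross-section and a reset that erases the old state. Neither is available for the Lorenz equations, whose attractor contains an equilibrium. Their vector field is Lipschitz on a trapping ellipsoid and extends from it to a globally Lipschitz field. Theorem~\ref{thm:main} gives an exact model on the whole ellipsoid, with two $15\times15$ matrices and no reset.

\section{Conclusion}
\label{sec:conclusion}

Two linear modes are necessary in general, and always sufficient, for an exact finite-dimensional embedding of a globally Lipschitz vector field. With at most one linear reset, two modes also suffice for hybrid systems with transversal guards on compact forward-invariant sets. We have not determined the least possible dimension. It also remains open whether the switching law can be chosen so that the embedded state space is attracting.

\appendices
\section{Proofs}

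\subsection{Preliminaries}

The letter $C$ and the symbol $O(\cdot)$ refer to constants that depend only on $n$. For a function $f$ on $Q(4)$, or a function of $s$ alone, put $\|f\|=\sup|f|+\Lip f$. We use two standard facts. A Lipschitz map from a subset of $\R^N$ to $\R^N$ has a Lipschitz extension to $\R^N$ \cite{mcshane1934}. An injective $C^1$ immersion is bi-Lipschitz on compact sets.

\subsection{Proof of Lemma~\ref{lem:program}}

Put $b(t)={\rm e}^{{\rm i}\Omega t}\mathbf 1$ and $V(t)=S^{-1}{\rm Im}\,b(t)$. Then $b(t+\pi)=-b(t)$, the function $V$ is odd, and $V(\vartheta_j)=e_j$. Let $\vartheta=\vartheta_j$ for the sign $+$ and $\vartheta=2\pi-\vartheta_j$ for the sign $-$. Thus $V(\vartheta)=\pm e_j$.

Fix a small $\gamma\ge0$. We use four pulses separated by waits in mode~0 of lengths $\vartheta$, $3\pi-\vartheta$, and $\vartheta$. The middle wait is centered at $t=0$. Each pulse lasts until the integral of $a$ over it equals $\gamma$, so that it adds $\gamma b(0)$ to $w$. The vector ${\rm Im}\,w$ is constant during a pulse. This gives
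\[
\begin{array}{c|c|c|c}
\text{pulse}& w/\gamma\text{ before}& w/\gamma\text{ after}&\dot v\\ \hline
1&0&b(0)&0\\
2&b(\vartheta)&b(\vartheta)+b(0)&\pm\gamma e_j\\
3&-b(0)-b(-\vartheta)&-b(-\vartheta)&\pm\gamma e_j\\
4&-b(0)&0&0
\end{array}
\]
In particular, $w$ returns to zero.

Let $j\ge1$. Then $a\equiv1$, and each pulse has length $\gamma$. The function $\dot p$ is even in $t$ and has integral $\pm2\gamma^2e_j$. Hence $y=\pm2\gamma^2t\,e_j$ after the last pulse. Take $\gamma=\mu/\sqrt2$.

Let $j=0$. Then $y\equiv p\equiv0$. During pulses 2 and 3 we have $\frac{\rm d}{{\rm d}t}a^2=\pm2\gamma a$, so the values of $a$ after them are $a_1=(1\pm2\gamma^2)^{1/2}$ and $a_2=(1\pm4\gamma^2)^{1/2}$. The pulse lengths are
\[
\gamma,\qquad \frac{2\gamma}{1+a_1},\qquad\frac{2\gamma}{a_1+a_2},\qquad\frac{\gamma}{a_2}.
\]
Take $\gamma=\frac12|{\rm e}^{\pm2\mu^2}-1|^{1/2}$, which is $\mu$ times a smooth positive function. Then $a_2={\rm e}^{\pm\mu^2}$.

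In both cases the times $\tau_k$ are smooth in $\mu$, and $|\tau_k|\le(3\pi+\vartheta)/2+O(\mu)<9$ for small $\mu$. The signals for two strengths $\mu,\mu'$ differ on a set of measure $O(|\mu-\mu'|)$. Gronwall's inequality gives the Lipschitz property. At $\mu=0$ there are no pulses, so $\zeta$ is constant. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:boxes}}

Choose a maximal family of points $x_i\notin Z$ for which the balls $B(x_i,Tr_i/4)$ are pairwise disjoint. It is countable.

(a) Put $f_i=F(x_i)/r_i$, and identify $(s,t)$ with $\xi=s+tf_i$. Then $\Phi_i(\xi)=x_i+r_i(\xi+g_i(\xi))$, where
\[
g_i(s,t)=\frac1{r_i}\int_0^t\big(F(\Phi_i(s,t'))-F(x_i)\big)\,{\rm d}t'.
\]
By Gronwall's inequality, $|\Phi_i-x_i|\le Cr_i$ and $\Lip\Phi_i\le Cr_i$ on $Q(30)$. Hence $g_i(0)=0$ and $\Lip g_i\le C\eps$, and $r/r_i=1+O(\eps)$ on the image. The remaining claims follow from the Lipschitz inverse function theorem and $4\sqrt2<6$.

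(b) Let $x\notin Z$. By maximality, $|x-x_i|<T(r(x)+r_i)/4$ for some $i$. Since $r(x)\le r_i+\eps|x-x_i|$, we get $|x-x_i|<Tr_i$.

If $i,k$ are neighbors, then (a) gives $r_k/r_i=1+O(\eps)$ and $|x_i-x_k|\le13T\min\{r_i,r_k\}$. Thus $Q_i\subset B(x_k,20Tr_k)\subset\Phi_k(Q(30))$. As $k$ ranges over the neighbors of $i$, the balls $B(x_k,Tr_i/5)$ are disjoint and lie in $B(x_i,14Tr_i)$. Comparing volumes, there are at most $70^n$ of them.

(c) Let $\theta_i$ be the $t$-component of $\Phi_i^{-1}$. By the proof of (a),
\[
\theta_i(x)=\langle x-x_i,f_i\rangle/r_i+O(\eps).
\]
For neighbors $i,k$ we have $|f_i/r_i-f_k/r_k|\le C\eps/r_i$. Hence there is a number $c_{ik}$ with $|\theta_i-\theta_k-c_{ik}|<1$ on $Q_i\cap Q_k$. If $\Sigma_i$ meets $\Sigma_k$, it follows that $|d_i-d_k-c_{ik}|<\ell+1$.

Choose the $d_i$ one after another. At each step, fewer than $\nu$ earlier neighbors each forbid an interval of length $2\ell+2$. These intervals cannot cover $[0,T]$. \hfill$\square$

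\subsection{Proof of Theorem~\ref{thm:main}}

Replacing $F$ by $F/\kappa$ and rescaling time in both systems, we may assume that $\kappa=1$ and $\Lip F\le\eps$. Here $\eps>0$ is a fixed number, small in terms of $n$ and $\eta$. At the end, $c$ is taken larger than $1/\eps$ and the constants found below. We use the boxes of Lemma~\ref{lem:boxes}.

\emph{Step 1: Localization.}
Take rescaled copies of a fixed bump function that equal $1$ on $B(x_i,Tr_i)$ and have compact support in $B(x_i,\frac32Tr_i)$. Dividing by their sum gives a smooth partition of unity $\{\psi_i\}$ on $\R^n\setminus Z$ with $|\nabla\psi_i|\le C/r_i$ and $|\nabla^2\psi_i|\le C/r_i^2$. The functions $\hat\psi_i=\psi_i\circ\Phi_i$ and $\partial_t\hat\psi_i=(\nabla\psi_i\cdot F)\circ\Phi_i$ have norm at most $C$.

For a Lipschitz function $f$ on $Q(4)$, put
\[
I_if(s,t)=\int_{-4T}^t\hat\psi_i\,\partial_tf\,{\rm d}t'.
\]
Subtracting $f(0)$ from $f$ and integrating by parts, we obtain
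\begin{equation}\label{eq:I}
\|I_if\|\le C\Lip f.
\end{equation}
The function $I_if$ vanishes if $|s|\ge2T$ or $t\le-2T$. It does not depend on $t$ for $t\ge2T$.

If $f$ is Lipschitz and vanishes outside $Q(3)$, let $[f]_i$ be $f\circ\Phi_i^{-1}$ on $Q_i$ and zero elsewhere. Then $\Lip[f]_i\le2\Lip f/r_i$ on $\R^n$. At most $\nu$ boxes contain any given point, so
\begin{equation}\label{eq:sum}
\Lip\sum_i[f_i]_i\le4\nu\sup_i\frac{\Lip f_i}{r_i}
\end{equation}
for any family of such functions $f_i$.

Divide $[d_i,d_i+\ell]\subset[0,2T]$ into $4n+2$ consecutive \emph{slots} of length $20$. On each line $s={\rm const}$, every slot will contain one program, translated to the center of the slot, with a strength that depends on $s$.

Fix a smooth function $\chi(s)\in[0,1]$ that equals $1$ for $|s|\le2T$ and $0$ for $|s|\ge3T$. For a function $\delta(s)$ that vanishes for $|s|\ge2T$ and satisfies $\|\delta\|\le C\eps$, put $\mu[\delta]=\chi\,(\sqrt\eps+\delta)^{1/2}$. For small $\eps$ this lies in $[0,\mu_0]$, and
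\begin{equation}\label{eq:mu}
\mu[\delta]^2-\mu[0]^2=\delta,\qquad\|\mu[\delta]\|\le C\eps^{1/4}.
\end{equation}
We make one exception. If $F$ is constant on $Q_i$, then all functions $\delta$ arising below for this box are zero, and we take $\chi=0$ there. Then \eqref{eq:mu} still holds.

\emph{Step 2: The amplitude.}
Let $P_i^0=I_i(\log r\circ\Phi_i)$ and $\delta_i(s)=P_i^0(s,2T)$. Both have norm at most $C\eps$ by \eqref{eq:I}. In slot~1 run $(0,+)$ with strength $\mu[\delta_i]$, and in slot~2 run $(0,-)$ with strength $\mu[0]$. Let $\alpha_i(s,t)$ be the sum of the logarithms of the $a$-components of the two translated curves $\zeta$.

By Lemma~\ref{lem:program} and \eqref{eq:mu}, $\alpha_i=0$ before slot~1 and $\alpha_i=\delta_i$ after slot~2. Also $\alpha_i=0$ for $|s|\ge3T$. Hence $\alpha_i-P_i^0$ vanishes outside $Q(3)$. It is bounded by $C\eps^{1/4}$ and has Lipschitz constant at most $C$. Define
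\[
a=r\,\exp\Big(\sum_i[\alpha_i-P_i^0]_i\Big).
\]
Then $r/2\le a\le2r$, and $a$ is $C$-Lipschitz on each $Q_i$. It is thus $C$-Lipschitz along every segment that avoids $Z$. If the segment from $x$ to $x'$ meets $Z$, then $a(x)$ and $a(x')$ are at most $2\eps|x-x'|$. So $\Lip a\le C$ on $\R^n$.

Along a trajectory outside $Z$, the term $P_i^0$ has derivative $\psi_i\frac{\rm d}{{\rm d}t}\log r$. Since $\sum_i\psi_i=1$,
\begin{equation}\label{eq:adot}
\frac{\rm d}{{\rm d}t}\log a=\sum_i\partial_t\alpha_i
\end{equation}
almost everywhere, where the sum is over the boxes containing the current point. Thus $a$ changes only in the first two slots of the slabs. Because the slabs are disjoint, $a\circ\Phi_i$ equals a function $a_i(s)$ throughout slots $3,\dots,4n+2$. It satisfies $\|a_i\|\le Cr_i$ and $\|1/a_i\|\le C/r_i$.

\emph{Step 3: Position and velocity.}
Let $P_i^1=I_i(F\circ\Phi_i)$ and $P_i^2=\int_{-4T}^tP_i^1\,{\rm d}t'$. Both have norm at most $C\eps r_i$, and $P_i^2$ is affine in $t$ for $t\ge2T$.

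Fix $j\in\{1,\dots,n\}$, and let $t_1<\dots<t_4$ be the centers of slots $4j-1,\dots,4j+2$. There are unique functions $\delta'(s),\delta''(s)$ such that the $j$th component of $P_i^2$ equals
\begin{equation}\label{eq:moments}
a_i(s)\big(\delta'(s)(t-t_1)+\delta''(s)(t-t_4)\big)
\end{equation}
for $t\ge2T$. They vanish for $|s|\ge2T$ and have norm at most $C\eps$. In these four slots run $(j,+),(j,-),(j,-),(j,+)$ with strengths $\mu[\delta'],\mu[0],\mu[0],\mu[\delta'']$, respectively.

Do this for every $j$. Let $(y_i,p_i)$ be $a_i(s)$ times the sum of the $(y,p)$-components of the resulting $4n$ translated curves $\zeta$. Since $t_1+t_4=t_2+t_3$, the contributions of $\mu[0]^2$ cancel after the last slot. By Lemma~\ref{lem:program}(b), \eqref{eq:mu}, and \eqref{eq:moments},
\[
y_i=P_i^2,\qquad p_i=P_i^1\qquad\text{for }t\ge2T.
\]
In each of the $4n+2$ slots, let $w_i$ be the $w$-component of the program in that slot, multiplied by the value of $a\circ\Phi_i$ at the start of the slot. Put $w_i=0$ outside the slots.

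The functions $y_i-P_i^2$, $p_i-P_i^1$, and $w_i$ vanish outside $Q(3)$. Define
\begin{gather*}
Y={\rm id}+\sum_i[y_i-P_i^2]_i,\qquad p=F+\sum_i[p_i-P_i^1]_i,\\
w=\sum_i[w_i]_i.
\end{gather*}
On $Z$ this gives $E(x)=(x,0,0,0)$.

By Lemma~\ref{lem:program} and \eqref{eq:mu}, the $(y,p)$-components of each program are bounded by $C\eps^{1/4}$ and are $C\eps^{1/4}$-Lipschitz in $s$. As $\partial_ty_i=p_i$, we get $\|y_i\|\le C\eps^{1/4}r_i$. The same lemma gives $\|p_i\|+\|w_i\|\le Cr_i$. By \eqref{eq:sum}, $\Lip E\le C$ and
\[
\Lip(Y-{\rm id})\le C\eps^{1/4}.
\]
Also $|Y-{\rm id}|\le C\eps^{1/4}r$. This proves (a), and $Y$ is a bi-Lipschitz homeomorphism of $\R^n$.

If $F$ is constant on $B(x,13Tr(x))$, it is constant on every box containing $x$. All corrections from these boxes are zero, which proves (d).

\emph{Step 4: The differential equation.}
Let $W$ be the set of points $\Phi_i(s,t)\in\Sigma_i$ for which $t$ lies in an open pulse of a program on the line $s$. This set is open. Put $D=Y(W)$.

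For $x\in Z$, the point $E(x)$ is an equilibrium of both modes. Along any other trajectory,
\[
\dot Y=F+\sum_i[p_i-P_i^1]_i=p,
\]
and, almost everywhere,
\begin{equation}\label{eq:pdot}
\dot p=\Big(1-\sum_i\psi_i\Big)\frac{{\rm d}F}{{\rm d}t}+\sum_i\partial_tp_i=\sum_i\partial_tp_i.
\end{equation}
Outside the slabs, \eqref{eq:adot} and \eqref{eq:pdot} give $\dot v=0$, and $w=0$. This is a solution of mode~0. Inside a slot, only the program of that slot contributes. There $(a,w,\dot p)$ equals the corresponding triple of $\zeta$ multiplied by the initial value of $a$. The equations for $\dot v$ and $\dot w$ in \eqref{eq:modes} are linear, and their right-hand sides involve only $a$ and $w$. Hence they hold in the mode prescribed by the program. This mode is $1$ exactly when the state is in $W$, that is, when $Y\in D$.

Now fix $i$. For each neighbor $k$, write $\Phi_k^{-1}=(s_k,\theta_k)$ on $Q_i$, and extend the strengths by zero to $|s|\ge4T$. Each switching time of each program in $\Sigma_k$ is a Lipschitz function $\tau(s)$. It defines an \emph{event function} $g=\theta_k-\tau(s_k)$ on $Q_i$. There are at most $N_0=8(4n+2)\nu$ event functions. They are Lipschitz and satisfy
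\begin{equation}\label{eq:event}
g(\varphi_t(x))=g(x)+t
\end{equation}
while the trajectory stays in $Q_i$. The set $W\cap Q_i$ is a finite union of sets of the form $\{g>0>g'\}$. A trajectory starting in $B(x_i,Tr_i)$ stays in $Q_i$ for $|t|\le2$, and each $g$ vanishes on this arc at most once. This proves (b).

\emph{Step 5: Uniqueness.}
Let $z$ be a generalized solution with signal $u$ and $z(0)=E(x)$. Let $z^*(t)=E(\varphi_t(x))$, with signal $u^*$. If $x\in Z$, then $(v,w)$ solves a homogeneous linear equation with zero initial value. Hence $z$ is constant.

Let $x\notin Z$. The trajectory of $x$ never meets $Z$, so by continuation it suffices to prove that $z=z^*$ on some interval $[0,t_0]$. Choose $i$ with $x\in Q_i$, and take $t_0\le1$ so small that $y$ and $y^*$ stay in $Y(Q_i)$. Put $\Delta=\max_{[0,t_0]}|y-y^*|$. Let $\lambda$ bound the Lipschitz constants of the functions $g\circ Y^{-1}$.

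Suppose that $|g(x)+t|>\lambda\Delta$ for every event function $g$. By \eqref{eq:event}, each $g\circ Y^{-1}$ then has the same nonzero sign near $y(t)$ as at $y^*(t)$. Hence $u(t)=u^*(t)$. It follows that
\[
\int_0^{t_0}|u-u^*|\,{\rm d}t\le2N_0\lambda\Delta.
\]
Gronwall's inequality gives $\max_{[0,t_0]}|z-z^*|\le C'\Delta$, where $C'$ may depend on $x$ but not on $t_0$. Both modes satisfy $\dot y=p$, so $\Delta\le t_0C'\Delta$. For $t_0<1/C'$ we conclude that $\Delta=0$ and $z=z^*$. The same argument applies in backward time. This proves (c). \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:hybrid}}

In each case we construct a bi-Lipschitz map $X$ from the compact set into some $\R^N$ whose derivative $\dot X$ along continuous motion is a Lipschitz function of the state. Then $\dot X\circ X^{-1}$ extends to a Lipschitz vector field $\hat F$ on $\R^N$, and $X$ sends continuous motions to its integral curves. We take $E=\hat E\circ X$, where $\hat E$ is the embedding of $\hat F$ given by Theorem~\ref{thm:main}.

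(b) Let $X$ be a $C^2$ Whitney embedding of the hybrifold in $\R^{2n+1}$, restricted to $\pi(K)$. The model has dimension $4(2n+1)+3=8n+7$.

(c) Cover $K$ by finitely many bi-Lipschitz charts $\Psi_i$ in which the flow is a translation. Choose functions $\beta_i$ that are smooth and compactly supported in these charts, such that the interiors of the sets $\{\beta_i=1\}$ cover $K$. Put $X=(\beta_i,\beta_i\Psi_i)_i$. Each block is smooth in its own chart, so $X$ and $\dot X$ are Lipschitz. If $X(x)=X(x')$, choose $i$ with $\beta_i(x)=1$. Then $\beta_i(x')=1$ and $\Psi_i(x)=\Psi_i(x')$, so $x=x'$. The map $X$ is also locally bi-Lipschitz, and hence bi-Lipschitz on $K$.

(a) Embed $M$ in $\R^{2n+1}$ by a smooth map $\iota$. Let $\phi_t$ be the local flow of $F$, without jumps. By Assumption~\ref{ass:trans} and the inverse function theorem, the compact sets $K\cap G$ and $K\cap G'$ have disjoint open collars $O$ and $O'$, made of short integral curves ending on $G$ and starting on $G'$, respectively. On $O$, the time to impact $\sigma$ and the impact point $h$ are $C^2$. On $O'$, the time $\sigma'$ since entry is $C^2$.

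Choose smooth cutoffs $\beta,\beta'$ with values in $[0,1]$ and compact supports in $O,O'$, equal to $1$ near $K\cap G$ and $K\cap G'$, respectively. Put $\theta=\beta'\sigma'-\beta\sigma$ and
\[
X(x)=\Big(\iota\big(\phi_{-\theta(x)}(x)\big),\ \theta(x),\ \beta(x)\,\iota\big(R(h(x))\big)\Big).
\]
This takes values in $\R^N$ with $N=4n+3$. Flowing for time $\theta$ recovers $x$ from the first two blocks, so these form an injective $C^2$ immersion. Since $h$ is constant along integral curves, the third block has derivative $(F\beta)\,\iota\circ R\circ h$, which is Lipschitz. Thus $X$ is bi-Lipschitz and $\dot X$ is Lipschitz on $K$.

Let $K_0=K\cap(G\cup G')$. Near $K_0$ we have $\dot X=e_*:=(0,1,0)$. Hence, for some $\delta_0>0$, the function $\dot X\circ X^{-1}$ equals $e_*$ at all points of $X(K)$ within distance $2\delta_0$ of $X(K_0)$. It is bounded, so it stays Lipschitz when extended by $e_*$ to the $\delta_0$-neighborhood of $X(K_0)$. Let $\hat F$ be a Lipschitz extension of this function. For large $\kappa$, Theorem~\ref{thm:main}(d) gives
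\[
E(x)=\big(X(x),\,1/\kappa,\,e_*/\kappa,\,0\big),\qquad x\in K_0.
\]
For $x\in K\cap G$ we have $X(x)=(\iota(x),0,\iota(R(x)))$ and $X(R(x))=(\iota(R(x)),0,0)$. Let $A_R$ act on the $y$-block by $(\xi,\theta,\rho)\mapsto(\rho,\theta,0)$ and fix $a$, $p$, and $w$. Then $E\circ R=A_RE$ on $K\cap G$.

Since $E$ is injective, the model reaches $E(K\cap G)$ exactly when the execution reaches $G$. Jumps are separated by a fixed positive time, because $K\cap G$ and $K\cap G'$ are disjoint and compact. The switching rate therefore stays bounded. The dimension is $4N+3=16n+15$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:dwell}}

Suppose that $E$ exists. First, no point $x$ satisfies $E(\varphi_t(x))={\rm e}^{tB}E(x)$ for all $t$ with a single matrix $B$. Otherwise, density of its orbit would make $E$ a linear embedding. By \cite[Thm.~2]{kvalheim2023}, the flow would be a one-parameter subgroup of a continuous torus action. An orbit of this action is closed and dense, so $M$ would be a torus. This contradicts the hypothesis on the Betti number.

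Let
\[
\mathcal N=\{z:(B_0-B_1){\rm e}^{tB_0}z=0\text{ for all }t\}.
\]
The two matrices agree on $\mathcal N$ and leave it invariant. By the first paragraph, $E(M)\cap\mathcal N=\emptyset$.

If two admissible signals for the same point differed on an interval, then $(B_0-B_1)z$ would vanish along an arc of a solution of $\dot z=B_0z$. By analyticity, this arc would lie in $\mathcal N$. So each $x$ has a unique signal $u_x$, up to null sets.

Binary signals with switchings at least $\delta$ apart form a compact subset of $L^1_{\rm loc}(\R)$, and the integral form of the equation passes to the limit. By uniqueness, $x\mapsto u_x$ is continuous. Within this set of signals, convergence in $L^1_{\rm loc}$ implies local convergence of the switching times.

The gaps between switchings are uniformly bounded. Otherwise there would be points $x_k$ with $u_{x_k}$ constant on $[-k,k]$. A limit point would have a constant signal, which was excluded.

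Let $t_-(x)\ge0$ be the time since the last switching and $t_+(x)>0$ the time until the next one. Then
\[
\Theta(x)=\frac{t_-(x)}{t_-(x)+t_+(x)}\bmod 1
\]
defines a continuous map $M\to\R/\mathbb Z$. Since the first Betti number is zero, $\Theta$ lifts to a continuous real function on $M$. This function is bounded, but it increases by $1$ between any two consecutive switchings. This is a contradiction. \hfill$\square$

\end{document}
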